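# Zipf's law in ontologies with multiple inheritance: a sharp criterion for randomly cross-linked hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoyle and Brass explained Zipf's law in annotation data, and derived growth laws for the optimal ontology, by calculations on regular trees. In real ontologies a term may have several parents. We study a layered tree with between 2 and $b$ children per node and equally likely leaves. Each term draws on average $\theta$ further parents from the layer above, each chosen within a random hierarchical range $R$. For every such tree we prove that the Zipf exponent equals one for all $\theta$ if and only if

$$\sum_{k\ge1}\frac1{k^2}\log\frac1{P(R\ge k)}=\infty .$$

On regular trees a single continuous exponent $\alpha(\theta)$ determines the whole rank plot up to subpolynomial factors. When $\alpha>1$, the optimal number of classes for $|\mathcal O|$ objects at fixed fugacity is $|\mathcal O|^{\alpha+o(1)}$. If the tail of $R$ is also regularly varying, the transition is sharp. Zipf's law then holds in expectation, up to constant factors, exactly when $\theta$ is below a finite threshold, and this threshold is positive exactly when $ER<\infty$.

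## 1. Introduction

Ontologies are used to describe large collections of genes, documents and other objects, and the resulting annotations have regular statistics. Kalankesh *et al.* [2] found that the frequencies of Gene Ontology terms follow Zipf's law. Hoyle and Brass [1] accounted for this with a lattice gas model, in which the frequency of a term $t$ is controlled by its number $LD_t$ of leaf descendants. They showed that $LD_t$ obeys Zipf's law on a regular tree. They also found how the optimal depth of such a tree grows with the number of annotated objects.

Their model is defined on any directed acyclic graph (DAG), and they expected their conclusions to persist for tree-like ontologies. This leaves open how tree-like an ontology has to be. A second parent passes all the descendants of a term to another branch, and this can happen again in every layer. Even a small density of extra parents might therefore change the exponent.

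We answer the question for layered trees with random cross-links between consecutive layers, taking all classes to be equally likely. What matters is how far the cross-links reach.

* For every such tree with between 2 and $b$ children per node, one series decides whether any density of cross-links can change the exponent (Theorem 1). If the range has tail $e^{-k/\log k}$, no density can. If it has tail $e^{-k/\log^2k}$, a finite density does.
* On regular trees we obtain the full rank plot up to subpolynomial factors. When its exponent exceeds one, the same exponent governs the optimal ontology size at fixed fugacity (Theorem 2).
* On regular trees with a regularly varying range distribution, there is no intermediate phase between Zipf's law up to constant factors and a changed exponent (Theorem 3).

### 1.1 Hierarchies with several parents

Zipf's law for subtree sizes is familiar in random trees [3]. The closest work on DAGs is by Pang and Maslov [4] and Mazzolini *et al.* [5]. There, each new node picks its parents uniformly among all earlier nodes. A mean-field calculation, which neglects overlaps between descendant sets, gives a rank exponent equal to the mean number of parents, together with a core of nearly universal nodes. Janson [6] has rigorous results on reachability in uniform DAGs. These models have no locality, and any density of extra parents moves the predicted exponent. In our setting the overlaps are essential, and they can hold the exponent at one.

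Links that depend on hierarchical distance appear in models of organizations [7] and in hierarchical percolation [8]. Athreya and Swart [9] found logarithmic conditions on the rates, with a gap between them, for a transition in the hierarchical contact process. Our question is about growth rather than survival, since a line of ancestors never dies out. The series in our criterion has the form introduced by de Bruijn and Erdős for nearly subadditive sequences [10, 11]. We also borrow tree-graph inequalities [12], a covering argument [13], and a finite-size criterion in the style of Duminil-Copin and Tassion [14].

Section 2 sets up the model and Section 3 proves the criterion. Section 4 determines the rank plot and the optimal size, and Section 5 treats the transition. Section 6 discusses the scope of the results. The technical proofs for Section 5 are in two appendices.

## 2. Statistical mechanical theory of a cross-linked ontology

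### 2.1 The ontology and its annotations

The *backbone* is an infinite rooted tree in which every node has between $2$ and $b$ children. It is *regular* if every node has exactly $b$. Layer $l$ consists of the $n_l$ nodes at depth $l$. Write $px$ for the backbone parent of $x$, with the root its own parent. For $y$ in layer $l$, let $B_k(y)$ be the set of nodes $y'$ in that layer with $p^ky'=p^ky$. Then

$$2^{\min(k,l)}\le |B_k(y)|\le b^k .$$

Fix $\theta>0$ and a random variable $R$ with values in $\{1,2,\dots\}$. Every non-root node $x$ emits a Poisson$(\theta)$ number of *cross-links*. Each has a *range* distributed as $R$ and a *target* uniform in $B_R(px)$. All choices are independent. The target becomes a parent of $x$, if it is not one already. Put

$$Q(k)=P(R\ge k),\qquad \psi(k)=-\log Q(k),\qquad \Sigma(k)=\sum_{j\ge k}\frac{\psi(j)}{j^2},\qquad \Sigma=\Sigma(1).$$

In particular $\Sigma=\infty$ when $R$ is bounded.

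The ontology $\mathcal H_L$ consists of layers $0,\dots,L$. It has $n=n_L$ leaves, or classes, and fewer than $2n$ terms. A term $t$ applies to a fraction $\mathcal N_t=LD_t/n$ of the objects. We list these fractions in decreasing order as $\mathcal N_{(1)}\ge\mathcal N_{(2)}\ge\cdots$.

The lattice gas of [1] has a fugacity $z>0$, an annotator parameter $\lambda$ and a complexity penalty $\omega>0$. Its expected term frequencies and its potential are

$$\langle C_t\rangle=|\mathcal O|\,\frac{z\mathcal N_t^{1-\lambda}}{1+z\mathcal N_t^{-\lambda}},\qquad 
\beta\Omega^*=-|\mathcal O|\sum_t\mathcal N_t\log\left(1+z\mathcal N_t^{-\lambda}\right)-\omega\sum_t\log\mathcal N_t. \tag{1}$$

At fixed $z$, the frequency $\langle C_t\rangle$ is within constant factors of $|\mathcal O|\mathcal N_t^{\max(1,1-\lambda)}$. A rank law for $\mathcal N_t$ therefore gives one for the expected frequencies.

Below, $c$ and $C$ denote positive constants that may depend on the fixed parameters and change from line to line.

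### 2.2 Counting ancestors and descendants

Write $x\to v$ if $v$ is $x$ or an ancestor of $x$ in the DAG, and put $\tau(x,v)=P(x\to v)$. Let $A_h(x)$ be the set of ancestors $h$ layers above $x$, and $D_h(v)$ the set of descendants $h$ layers below $v$. Define

$$\bar m_h=\sup_xE|A_h(x)|,\qquad \bar d_h=\sup_vE|D_h(v)|,\qquad \Gamma=2b(1+\theta).$$

A node has on average at most $1+\theta$ parents. It has on average at most $b(1+\theta)$ children, because a set $B_k(y)$ has at most $b|B_k(y)|$ backbone children. Different layers emit links independently, so

$$1\le\bar m_h\le(1+\theta)^h,\qquad \bar d_h\le b^h(1+\theta)^h,\qquad \bar m_{s+u}\le\bar m_s\bar m_u .$$

By Fekete's lemma,

$$\gamma=\lim_{h\to\infty} h^{-1}\log\bar m_h=\inf_{h\ge1} h^{-1}\log\bar m_h \tag{2}$$

exists and lies in $[0,\log(1+\theta)]$.

The edges of the DAG are present independently, backbone edges with probability one. Split two paths from $x$ at their last common node and apply the van den Berg–Kesten inequality. This gives the tree-graph bound [12]

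$$P(x\to v,\ x\to v')\le\sum_w\tau(x,w)\tau(w,v)\tau(w,v').$$

The same holds with all arrows reversed. Summing, we obtain

$$E|A_h(x)|^2\le\sum_{i=0}^h\bar m_i\bar m_{h-i}^2,\qquad E|D_h(v)|^2\le\sum_{i=0}^h\bar d_i\bar d_{h-i}^{\,2}, \tag{3}$$

$$\sum_{y'}E|A_h(y)\cap A_h(y')|\le\sum_{i=0}^h\bar m_i\bar m_{h-i}\bar d_i, \tag{4}$$

where $y'$ runs over the layer of $y$. All three right-hand sides are at most $\Gamma^{2h}$.

Let $S_h$ be the sum of $LD_t$ over layer $L-h$. Equivalently, $S_h$ is the sum of $|A_h(x)|$ over the leaves. For a function $F$ of independent Bernoulli$(p_e)$ edges, the Efron–Stein inequality [15] states that

$$\operatorname{Var}F\le\sum_ep_e(1-p_e)E(\Delta_eF)^2,$$

where $\Delta_eF$ is the effect of inserting $e$. An edge from a node $x$ in layer $L-i$ to a node $y$ increases $S_h$ by at most $|D_i(x)|\,|A_{h-i-1}(y)|$. These two factors are independent, so

$$\operatorname{Var}S_h\le\theta\sum_{i<h}n_{L-i}\,\sup_xE|D_i(x)|^2\,\sup_yE|A_{h-i-1}(y)|^2\le2\theta n\Gamma^{2h}. \tag{5}$$

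Finally, the backbone alone supplies one half of Zipf's law:

$$\mathcal N_{(r)}\ge\frac1{br}\qquad\text{for every rank } r. \tag{6}$$

Indeed, fewer than $r$ terms have more than $n\mathcal N_{(r)}$ leaves in their backbone subtree. They include no leaf and are closed under $p$. Deleting them leaves at most $br$ subtrees, each with at most $n\mathcal N_{(r)}$ leaves.

## 3. The criterion for Zipf's law

By (6), Zipf's law holds with exponent one precisely when $\max_r r\mathcal N_{(r)}=n^{o(1)}$.

**Theorem 1.** *Take any backbone with between $2$ and $b$ children per node, and any range distribution.*

*(a) If $\Sigma=\infty$, then for every $\theta$, almost surely $\max_r r\mathcal N_{(r)}=n^{o(1)}$ as $L\to\infty$.*

*(b) If $\Sigma<\infty$, there is a finite $\theta_0$, depending only on $b$ and $Q$, with the following property. For every $\theta\ge\theta_0$ there is $\delta>0$ such that, almost surely, $\max_r r\mathcal N_{(r)}\ge n^\delta$ for all large $L$.*

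The idea is that exponential growth of the ancestor set needs room, and only long links provide it. Growth over $k$ layers needs a link with range of order $k$, at a logarithmic cost of about $\psi(k)$. The cost per layer is $\psi(k)/k$, and adding it over dyadic scales gives the series $\Sigma$.

### 3.1 Confinement of the ancestors: proof of (a)

Fix an integer $K\ge0$ and consider a path ending at $v$. A cross-link whose target lies $u$ layers below $v$ is *$K$-short* if its range is at most $K+u$. A path is $K$-short if all its cross-links are.

All nodes of a $K$-short path have the same backbone ancestor $K$ layers above $v$. Hence $K$-short paths of length $h$ from $x$ end in $B_K(p^hx)$, a set of at most $b^K$ nodes. Cutting every other path at its last link that is not short gives

$$\bar m_h\le b^K+\theta\sum_{u<h}Q(K+u+1)\,\bar m_u\,\bar m_{h-u-1}. \tag{7}$$

Suppose that $\gamma>0$. Put $a=\gamma/(2\log b)$ and $K=\lfloor ah\rfloor$. By (2), $b^K\le e^{\gamma h/2}\le e^{-\gamma/2}\bar m_h$ for $h\ge1$. The first term in (7) can thus be absorbed into the left side:

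$$\bar m_h\le Ce^{-f(h)}\sum_{u<h}\bar m_u\bar m_{h-u-1},\qquad f(h)=\psi(\lfloor ah\rfloor+1).$$

Since $\bar m_h\ge1$, the function $f$ is finite. It is nondecreasing, with $f(0)=0$. Iterating down to $\bar m_0=1$ gives

$$\bar m_h\le C^h\sum_T\exp\Big(-\sum_{w\in T}f(|T_w|)\Big).$$

Here $T$ runs over the at most $4^h$ ordered binary trees with $h$ vertices, and $T_w$ is the subtree at $w$.

Let $1\le k\le h$, and suppose $j$ vertices of $T$ have $|T_w|\ge k$. Then $j\ge1$. Removing these vertices leaves $j+1$ possibly empty subtrees, each of size at most $k-1$. Thus $h\le j+(j+1)(k-1)\le2jk$. It follows that

$$\sum_{w\in T}f(|T_w|)\ge\sum_{k=1}^h\frac h{2k}\big(f(k)-f(k-1)\big)\ge\frac h2\sum_{k=1}^h\frac{f(k)}{k(k+1)} .$$

As $\bar m_h\ge1$, the last sum is at most $2\log(4C)$ for every $h$. By monotonicity of $\psi$, this implies $\Sigma<\infty$.

So $\Sigma=\infty$ forces $\gamma=0$, and then

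$$E\sum_t\mathcal N_t\le\sum_{h\le L}\bar m_h=e^{o(L)} .$$

Since $r\mathcal N_{(r)}\le\sum_t\mathcal N_t$ and $n\ge2^L$, Markov's inequality and the Borel–Cantelli lemma prove (a). ∎

### 3.2 Growth across scales: proof of (b)

We first join two stretches of ancestry by a long link. Let $x$ have depth at least $s+u+1$, and let $Y$ be the layer $s+1$ above it. For $k\ge1$ put $\mu=\theta Q(k)$ and $V=\min_{y\in Y}|B_k(y)|$. Then

$$E|A_{s+u+1}(x)|\ge\mu\,E|A_s(x)|\,\min_{y\in Y}E|A_u(y)|-\frac{\mu^2\Gamma^{2u}}{2V}\,E|A_s(x)|^2. \tag{8}$$

To prove this, condition on $A_s(x)$. The targets of its links with range at least $k$ form a Poisson process on $Y$, independent of the links higher up. Its intensity $\nu$ has total mass $\mu|A_s(x)|$ and satisfies $\nu(y)\le\mu|A_s(x)|/V$. By Bonferroni's inequality, the union of the sets $A_u(y)$ over these targets has mean size at least

$$\sum_y\nu(y)E|A_u(y)|-\frac12\sum_{y,y'}\nu(y)\nu(y')E|A_u(y)\cap A_u(y')| .$$

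Applying (4) and averaging gives (8).

Now put $\kappa=\lceil4\log_2\Gamma\rceil$ and fix $l_0\ge0$. Let $a_j\ge1$ be the infimum of $E|A_{2^j-1}(x)|$ over nodes of depth at least $\kappa2^j+l_0$. Apply (8) with $s=u=2^j-1$ and $k=\kappa2^j$ to a node of depth at least $\kappa2^{j+1}+l_0$. The layer $Y$ has depth at least $\kappa2^j+l_0$, so $V\ge2^k\ge\Gamma^{4\cdot2^j}$. The subtracted term is therefore at most $\mu/2$, and

$$a_{j+1}\ge\tfrac12\theta\,Q(\kappa2^j)\,a_j^2 .$$

By monotonicity, $2^{-j-1}\psi(\kappa2^j)$ is at most $\kappa$ times the sum of $\psi(k)/k^2$ over $\kappa2^j\le k<\kappa2^{j+1}$. Taking logarithms and iterating, we find

$$2^{-j}\log\frac{\theta a_j}2\ \ge\ 2^{-J}\log\frac{\theta a_J}2-\kappa\,\Sigma(\kappa2^J),\qquad j\ge J. \tag{9}$$

Take $J=l_0=0$. Then $a_j\ge(2/\theta)e^{g2^j}$, where

$$g=\log(\theta/2)-\kappa\Sigma(\kappa)=(1-o(1))\log\theta\qquad\text{as }\theta\to\infty. \tag{10}$$

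Here we used $\kappa\sim4\log_2\theta$ and $\Sigma(\kappa)\to0$. Choose $\theta_0$ so that $g>0$ for $\theta\ge\theta_0$.

Given a large $L$, take $j$ with $\kappa2^j\le L<\kappa2^{j+1}$, and put $h=2^j-1$. Then $ES_h\ge na_j\ge n$. Also $\Gamma^{4h}\le2^L\le n$, so (5) gives $\operatorname{Var}S_h\le2\theta n^{3/2}$. By Chebyshev's inequality and Borel–Cantelli, almost surely for all large $L$,

$$(1+\log2n)\max_r r\mathcal N_{(r)}\ \ge\ \sum_t\mathcal N_t\ \ge\ \frac{S_h}n\ \ge\ \frac{a_j}2\ \ge\ \theta^{-1}e^{gL/(2\kappa)} .$$

Since $n\le b^L$, this proves (b). ∎

## 4. Determination of the rank plot and the optimal ontology size

From now on the backbone is regular, so $n=b^L$. Define

$$\alpha(\theta)=1+\frac{\gamma(\theta)}{\log b}.$$

**Theorem 2.** *For a regular backbone and any range distribution, the following hold.*

*(a) The function $\alpha$ is continuous and nondecreasing. If $\Sigma=\infty$ it is identically one. If $\Sigma<\infty$, then $\alpha(\theta)\sim\log_b\theta$ as $\theta\to\infty$.*

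*(b) For each $\theta$, almost surely as $L\to\infty$, uniformly over all ranks,*

$$\mathcal N_{(r)}=n^{o(1)}\min\left\{1,\ n^{\alpha-1}r^{-\alpha}\right\}.$$

*(c) Fix $\theta,z,\omega,\lambda$, and suppose that $\alpha>1$ or $0\le\lambda\le1$. Almost surely, any depth $L_{opt}$ minimizing $\beta\Omega^*(\mathcal H_L)$ satisfies*

$$L_{opt}\log b\sim\alpha\log|\mathcal O|\qquad\text{as }|\mathcal O|\to\infty .$$

The shape in (b), a flat core followed by a power law, is the one predicted for uniform DAGs in [4, 5]. Here $\alpha$ replaces the mean number of parents.

### 4.1 Far from the root: proof of (a)

It is convenient to remove the root. The *bulk* has nodes $(l,i)$, with $l\in\mathbb Z$ and integer $i\ge0$, and backbone parents $p(l,i)=(l-1,\lfloor i/b\rfloor)$. Cross-links are drawn as before, and $|B_k(y)|=b^k$ always.

In the bulk let $m_h=E|A_h(x)|$. Let $m_h^{(K)}$ be the mean number of these ancestors that are reached by $K$-short paths. Then $1\le m_h^{(K)}\le b^K$, and $m_h^{(K)}\uparrow m_h$ as $K\to\infty$.

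Both quantities are nondecreasing in $h$, since a path can be prefixed by a backbone edge. Both are nondecreasing and continuous in $\theta$. Indeed, raising $\theta$ to $\theta'$ creates on average $(1+\theta')^h-(1+\theta)^h$ new paths.

For a node $x$ in layer $l\ge h$ of the rooted model,

$$m_h^{(l-h)}\le E|A_h(x)|\le m_h. \tag{11}$$

The first inequality holds because $(l-h)$-short paths have the same law in the two models. For the second we use the covering idea of [13]. The map $(l,i)\mapsto(l,i\bmod b^l)$ preserves backbone parents, and sends the uniform law on $B_k(y)$ to the uniform law on the corresponding rooted set. Explore the ancestors of $x$ layer by layer. For each one, keep a single preimage that is a bulk ancestor, and use the projected links of that preimage. This generates the rooted law and embeds its ancestor set in the bulk ancestor set.

Thus $\bar m_h=m_h$, and $E|A_h(x)|\to m_h$ as the depth of $x$ grows. Double counting between two layers gives $\bar d_h=b^hm_h$. Letting $j\to\infty$ and then $l_0\to\infty$ in (9), and using (2), we obtain

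$$2^{-J}\log\frac{\theta\,m_{2^J-1}}2-\kappa\Sigma(\kappa2^J)\ \le\ \gamma\ \le\ \frac{\log m_{2^J-1}}{2^J-1},\qquad J\ge1. \tag{12}$$

If $\Sigma<\infty$, the gap in (12) tends to zero uniformly for $\theta$ in compact subsets of $(0,\infty)$. The right side is continuous in $\theta$, so $\gamma$ is continuous. Moreover $g\le\gamma\le\log(1+\theta)$, and (10) gives $\gamma\sim\log\theta$. If $\Sigma=\infty$, then $\gamma=0$ by Section 3.1. Monotonicity is inherited from $m_h$. ∎

### 4.2 The rank plot: proof of (b)

**Upper bound.** By Markov's inequality and Borel–Cantelli, almost surely $S_i\le L^3nm_i$ for all $i\le L$ once $L$ is large. For $r\ge2$ put $l=\lfloor\log_b(r/2)\rfloor$. Fewer than $r/2$ terms lie above layer $l$, so

$$\frac r2\,\mathcal N_{(r)}\le\frac1n\sum_{i\le L-l}S_i\le e^{\gamma(L-l)+o(L)}=n^{o(1)}(n/r)^{\alpha-1}.$$

Together with $\mathcal N_{(r)}\le1$, this is the upper bound.

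**Lower bound.** For $\alpha=1$ use (6). Suppose $\alpha>1$. Then $\Sigma<\infty$, so $\psi(L)\le L\Sigma(L)=o(L)$. By (3), uniformly for $h\le L$,

$$E|A_h(x)|^2\le e^{2\gamma h+o(L)},\qquad E|D_h(v)|^2\le b^{2h}e^{2\gamma h+o(L)}. \tag{13}$$

Fix small $\eta,\varepsilon>0$ with $\kappa\varepsilon<\eta$. Let $\ell$ be the power of two in $(\varepsilon L/2,\varepsilon L]$. Choosing first $J$ and then $l_0$ large makes the right side of (9) as close to $\gamma$ as we wish. Hence

$$E|A_{\ell-1}(y)|\ge e^{\gamma\ell-o(L)}\quad\text{uniformly over nodes }y\text{ of depth at least }\eta L .$$

Call $h$ *admissible* if it is a multiple of $\ell$ in $[0,(1-\eta)L/\alpha]$. The number of admissible values is bounded as $L\to\infty$. We claim that, for a leaf $x$ and admissible $h$,

$$E|A_h(x)|\ge e^{\gamma h-o(L)}. \tag{14}$$

This is trivial for $h=0$. To pass from $s$ to $s+\ell$, use (8) with $u=\ell-1$ and $k=L$. Then $\mu=e^{-o(L)}$ and $V=b^{L-s-1}$. The main term is at least $\mu e^{\gamma(s+\ell)-o(L)}$. By (13), the subtracted term is at most

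$$\mu\,e^{\gamma s+o(L)}\,\Gamma^{2\varepsilon L}\,b^{\alpha s-L}\le\mu\,e^{\gamma s+o(L)}\,b^{-\eta L/2},$$

which is negligible. This proves (14).

For admissible $h$, the first inequality in (5), together with (13) and (14), gives

$$\frac{\operatorname{Var}S_h}{(ES_h)^2}\le b^{h-L+o(L)}\le b^{-\eta L+o(L)}.$$

So almost surely $S_h\ge b^Le^{\gamma h-o(L)}$. By (13) and Markov's inequality, the sum of $LD_t^2$ over layer $L-h$ is almost surely at most $b^{L+h}e^{2\gamma h+o(L)}$.

The terms of that layer with at least half the average value of $LD_t$ contribute at least $S_h/2$ to $S_h$. By Cauchy–Schwarz there are at least $b^{L-h-o(L)}$ of them. Each has $LD_t\ge b^{\alpha h-o(L)}$.

For $r\le n^{1-\varepsilon}$, choose the largest admissible $h$ with $b^{L-h}\ge rn^\varepsilon$. Then

$$n\mathcal N_{(r)}\ge b^{\alpha h-o(L)}\ge n^{-\eta-2\alpha\varepsilon-o(1)}\min\{n,(n/r)^\alpha\}.$$

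For larger $r$ the same final bound follows from $LD_t\ge1$. Let $\eta$ and $\varepsilon$ tend to zero along a sequence. ∎

### 4.3 The optimal size: proof of (c)

Put $M=|\mathcal O|$ and write the potential in (1) as $-M\mathcal G_L+\omega\mathcal I_L$. Leaves have $\mathcal N_t=1/n$, so $n\log n\le\mathcal I_L\le2n\log n$.

By (b), $\sum_t\mathcal N_t\le n^{1-1/\alpha+o(1)}$, and the first $\lfloor n^{1-1/\alpha}\rfloor$ terms have $\mathcal N_t=n^{-o(1)}$. Since $\log(1+z\mathcal N_t^{-\lambda})=O(L)$, it follows that

$$\mathcal G_L=n^{1-1/\alpha+o(1)} .$$

The potential therefore has a minimum. This minimum is negative, as the value at $L=0$ shows. Thus the optimal $n$ is at most $M^{\alpha+o(1)}$.

Suppose $\alpha>1$. Trying $n$ of order $M^{\alpha-\varepsilon}$ shows that the minimum is at most $-M^{\alpha-\varepsilon}$ for large $M$. Hence $\mathcal G_{L_{opt}}\ge M^{\alpha-1-o(1)}$, which gives $n\ge M^{\alpha-o(1)}$.

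Suppose $\alpha=1$ and $0\le\lambda\le1$. The function $x\log(1+zx^{-\lambda})$ is increasing, because its derivative is $\log(1+y)-\lambda y/(1+y)$ with $y=zx^{-\lambda}$. Adding a layer decreases no $\mathcal N_t$, and the new leaves add at least $\log(1+z)$ to $\mathcal G_L$. Optimality therefore requires

$$M\log(1+z)\le\omega\,\mathcal I_{L_{opt}+1},$$

so $n\ge M^{1-o(1)}$. ∎

## 5. The transition out of the Zipf phase

An exponent of one still allows slowly growing corrections. We say that the *strict Zipf law* holds if there is a constant $C$ such that

$$E\,\#\{t:LD_t\ge X\}\le Cn/X\qquad\text{for all }L\text{ and }1\le X\le n .$$

By (6), this count is always at least $n/(2bX)$. The strict law thus reproduces the tree formula of [1] up to constant factors. Put

$$\theta_c=\inf\{\theta>0:\alpha(\theta)>1\}.$$

Recall that $Q$ is regularly varying with index $-\sigma$ if it is positive and $Q(\lfloor ak\rfloor)/Q(k)\to a^{-\sigma}$ for every $a>0$.

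**Theorem 3.** *Let the backbone be regular.*

*(a) The strict Zipf law holds if and only if $\sup_hm_h<\infty$. It holds whenever $\theta ER<1$. It holds for every $\theta$ if $Q(k)\le Ce^{-ck}$.*

*(b) Suppose $Q$ is regularly varying with index $-\sigma$. Then $\theta_c<\infty$, and $\theta_c>0$ if and only if $ER<\infty$. For $\theta>0$, the strict Zipf law holds if and only if $\theta<\theta_c$. If $\theta_c>0$, then $\alpha(\theta_c)=1$, and at $\theta=\theta_c$,*

$$\limsup_{h\to\infty}\frac{\log m_h}{\log h}=\sigma-1 .$$

### 5.1 A finite-size criterion: proof of (a)

By (3), $E|D_h(v)|^2\le2b^{2h}m_h^3$. If $m_h$ is bounded, then

$$E\,\#\{t:LD_t\ge X\}\le\sum_{h\le L}b^{L-h}\min\{1,Cb^{2h}/X^2\}\le Cn/X .$$

Conversely, summing the strict law over $X$ gives $E\sum_t\mathcal N_t\le CL$. By (11), this expectation is at least $(L-K-h)\,m_h^{(K)}$. Letting $L\to\infty$ and then $K\to\infty$ gives $m_h\le C$.

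In deriving (7) we cut a path at its last link that is not short, so the part above the cut is short. In the bulk this gives the sharper bound

$$m_h\le m_h^{(K)}+\theta\sum_{u<h}Q(K+u+1)\,m_u^{(K)}\,m_{h-u-1}. \tag{15}$$

Define

$$\varphi_\theta(K)=\theta\sum_{u\ge0}Q(K+u+1)\,m_u^{(K)} .$$

Since $m_h$ is finite and nondecreasing, (15) shows that

$$\varphi_\theta(K)<1\quad\Longrightarrow\quad\sup_hm_h\le\frac{b^K}{1-\varphi_\theta(K)}. \tag{16}$$

We have $\varphi_\theta(0)=\theta ER$, which settles the case $\theta ER<1$. By dominated convergence, $\varphi_\theta(K)\to0$ whenever $\sum_hQ(h)m_h<\infty$. For an exponential tail this sum is finite at every $\theta$, because $\Sigma=\infty$ and hence $m_h=e^{o(h)}$. ∎

### 5.2 Absence of an intermediate phase: proof of (b)

Write $\bar Q(h)=\sum_{k\ge h}Q(k)$. The main step is the following statement, proved in Appendix B.

**Proposition 4.** *Suppose $Q$ is regularly varying and $\gamma(\theta')=0$ for some $\theta'>0$. Then $ER<\infty$ and $m_h(\theta')\le C/\bar Q(h)$. Moreover $\sup_hm_h(\theta)<\infty$ for every $\theta<\theta'$.*

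Regular variation gives $\psi(k)=O(\log k)$, so $\Sigma<\infty$ and $\theta_c<\infty$. If $ER<\infty$, then $\theta_c\ge1/ER$ by (a). If $\theta_c>0$, the proposition gives $ER<\infty$, and also the strict law for all $\theta<\theta_c$. Above $\theta_c$, the sequence $m_h$ grows exponentially and the strict law fails.

Now let $\theta=\theta_c>0$. Continuity gives $\gamma=0$, so the proposition yields

$$m_h\le\frac C{\bar Q(h)}\le\frac C{hQ(2h)}=h^{\sigma-1+o(1)} .$$

Suppose that $\sum_hQ(h)m_h<\infty$. Then $\varphi_{\theta_c}(K)<1$ for some $K$. For fixed $K$, the function $\varphi_\theta(K)$ is continuous in $\theta$, because $m_u^{(K)}\le b^K$ and $ER<\infty$. By (16), $m_h$ would then be bounded for some $\theta>\theta_c$, which is impossible.

Hence $\sum_hQ(h)m_h=\infty$. This shows that $m_h$ is unbounded. It also shows that, for every $\varepsilon>0$, we have $m_h\ge h^{\sigma-1-\varepsilon}$ infinitely often. ∎

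## 6. Discussion and Conclusions

In this model the number of extra parents does not by itself determine whether an ontology behaves like a tree. The tail of their range is decisive. On regular backbones the results give the following picture.

| Tail $P(R\ge k)$ for large $k$ | Behaviour |
|---|---|
| $0$ or $e^{-ck}$ | Strict Zipf law for every $\theta$ |
| $e^{-k/\log k}$ | $\alpha=1$ for every $\theta$ |
| $e^{-k/\log^2k}$, or $e^{-k^a}$ with $0<a<1$ | $\alpha$ leaves one continuously at some $0<\theta_c<\infty$ |
| $k^{-\sigma}$ with $\sigma>1$ | $0<\theta_c<\infty$, with the strict law exactly below $\theta_c$ |
| $k^{-\sigma}$ with $0<\sigma\le1$ | $\alpha>1$ for every $\theta>0$ |

The exponent one therefore needs no tuning and is compatible with extensive multiple inheritance. This supports the explanation offered in [1], and shows why it need not conflict with the parent-dependent exponents of [4, 5].

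When $\alpha>1$, a polynomially large core of terms appears, each applying to a fraction $n^{-o(1)}$ of the objects. The potential (1) then selects many more classes than there are objects, whatever the value of $\lambda$. In that phase the tree scaling laws no longer give the optimal size.

The theorems have limits. They concern deep ontologies with equally likely classes and links between consecutive layers. We have not estimated the depth at which the asymptotic behaviour sets in, or fitted the model to data. Sharpness of the transition is proved only for regular backbones and regularly varying tails. When $\alpha=1$ and $\lambda\notin[0,1]$, our argument gives only the upper bound $|\mathcal O|^{1+o(1)}$ on the optimal number of classes.

## Appendix A. Two inequalities in the bulk

For nodes in the same layer, let $d(y,y')$ be the least $k$ with $p^ky=p^ky'$. Suppose $F(x,v)\ge0$ is defined for $v$ lying $h$ layers above $x$, and is invariant under the layer-preserving automorphisms of the backbone. Then $F$ depends only on $d(p^hx,v)$, and so

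$$\sum_vF(x,v)=b^{-h}\sum_xF(x,v). \tag{17}$$

**Lemma A1.** $E|A_h(x)|^2\le2(1+\theta)m_h^3$.

*Proof.* Fix $v$ and write $D_u=D_u(v)$. By (17),

$$E|A_h(x)|^2-m_h=b^{-h}\,E\,\#\{(x,v'):x\in D_h,\ v'\in A_h(x),\ v'\ne v\}.$$

A path from such an $x$ to $v'$ contains, for some $1\le u\le h$, an *exit edge* from a node $w\in D_u$ to a node $w'\notin D_{u-1}$. Let $X_u$ count the exit edges from $D_u$, with multiplicity.

Reveal, layer by layer, the links with targets in $D_0,\dots,D_{u-1}$. This determines $D_u$, and the other links keep their original law. Up to the layer of $v$, the ancestors of a node $w'\notin D_{u-1}$ avoid the revealed sets. Hence $|A_{u-1}(w')|$ has conditional mean at most $m_h$. Also $|D_{h-u}(w)|$ has conditional mean at most $b^{h-u}m_h$. These two sets and the exit edge involve different layers, so they are conditionally independent. Therefore

$$E|A_h(x)|^2-m_h\le m_h^2\sum_{u=1}^hb^{-u}EX_u .$$

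Let $Y_u=|D_u|-b|D_{u-1}|$, the number of $w\in D_u$ with $pw\notin D_{u-1}$. These nodes contribute at most $(1+\theta)EY_u$ to $EX_u$.

All other exit edges are cross-links from backbone children of $D_{u-1}$. The mean number of cross-links from a given child of $y$ to $y'$ is symmetric in $y$ and $y'$. Given $D_{u-1}$, the mean number of these other exit edges is thus

$$\sum_{w:\,pw\notin D_{u-1}}\nu_w,$$

where $\nu_w\le\theta$ is the mean number of links from $w$ into $D_{u-1}$. Such a node $w$ belongs to $D_u$ with probability $1-e^{-\nu_w}\ge\nu_w/(1+\theta)$. So this contribution is also at most $(1+\theta)EY_u$.

Finally, $E|D_u|=b^um_u$ by (17), so $\sum_{u=1}^hb^{-u}EY_u=m_h-1$. Hence

$$E|A_h(x)|^2\le m_h+2(1+\theta)m_h^2(m_h-1)\le2(1+\theta)m_h^3 .\qquad∎$$

The next lemma nearly reverses (15), at the price of a gap $G$ in the ranges.

**Lemma A2.** *Let $K\ge0$ and $G\ge1$ be integers. For $0\le u<h$ choose numbers $0\le c_u\le\theta Q(K+G+u)m_u^{(K)}$ with $\sum_uc_u\le2$. Then*

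$$m_h\ge\sum_{u<h}c_um_{h-u-1}-8(1+\theta)\,b^{-G}m_h^3 .$$

*Proof.* Indices with $c_u=0$ are omitted throughout. Fix $x$ and write $A_i=A_i(x)$. Let $v$ range over the layer $h$ above $x$.

For each node of $A_{h-u-1}$, consider a link from it conditioned to have range at least $K+G+u$. Let $w_u(v)$ be the sum, over these nodes, of the probability that the target $y$ satisfies $p^uy=v$. Put

$$\bar\Lambda(v)=\sum_uc_uw_u(v),\qquad W=\sum_uc_u|A_{h-u-1}| .$$

Given the range, $p^uy$ is uniform on at least $b^{K+G}$ nodes. Hence

$$\sum_v\bar\Lambda(v)=W,\qquad\bar\Lambda(v)\le b^{-K-G}W. \tag{18}$$

Call $v$ *free* if $A_h\cap B_K(v)=\emptyset$. At most $b^K|A_h|$ nodes are not free. We claim that

$$P(x\to v)\ge E\left[\mathbf 1_{\{v\text{ free}\}}\,\bar\Lambda(v)\left(1-\tfrac12b^{-G}W\right)\right]. \tag{19}$$

To prove this, fix $v$, and let $T$ consist of $B_K(v)$ and all its backbone descendants. Compute the sets $A_i$ in an auxiliary graph, in which the cross-links with targets in $T$ are replaced by an independent copy. Their joint law is unchanged. If $v$ is free, the sets $A_0,\dots,A_h$ avoid $T$, so their members are also ancestors of $x$ in the original graph.

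In the original graph, let $D_u^{(K)}$ be the set of nodes $u$ layers below $v$ that reach $v$ by a $K$-short path. It lies in $T$ and depends only on short links with targets in $T$. The ratio

$$Z_u=\frac{|D_u^{(K)}|}{b^um_u^{(K)}}$$

is at most $b^K$, and has mean one by (17).

Next consider the original links whose targets lie in $T$, $u$ layers below $v$, and whose ranges are at least $K+G+u$. Retain each with probability $c_u/(\theta Q(K+G+u)m_u^{(K)})$. The retained links, the family $(A_i)$ and the family $(D_u^{(K)})$ are mutually independent.

A set $B_k(y)$ with $k\ge K+u$ contains either all or none of that layer of $T$. So, given the two families, the total number of retained links from $A_{h-u-1}$ to $D_u^{(K)}$, summed over $u$, is Poisson with mean

$$\Lambda=\sum_uc_uw_u(v)Z_u\le b^K\bar\Lambda(v)\le b^{-G}W .$$

If $v$ is free, one such link gives $x\to v$. Now use $1-e^{-\Lambda}\ge\Lambda(1-\frac12b^{-G}W)$ and average over the $Z_u$. This proves (19).

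Summing (19) over $v$ and using (18), we get

$$m_h\ge EW-b^{-G}E\left[W|A_h|+\tfrac12W^2\right].$$

By Lemma A1 and the Cauchy–Schwarz and Minkowski inequalities, the last expectation is at most $8(1+\theta)m_h^3$. ∎

## Appendix B. Proof of Proposition 4

Fix $\theta<\theta'$. Primes denote quantities evaluated at $\theta'$. Choose $\varepsilon\in(0,1)$ so that

$$\rho=\frac\theta{\theta'}\cdot\frac{1+\varepsilon}{1-\varepsilon}<1 .$$

We use two consequences of regular variation and monotonicity. First, $Q(4k)\ge cQ(k)$ for all $k$. In particular,

$$Q(K+u+1)\ge cQ(u)\qquad\text{for }u\ge K\ge1. \tag{20}$$

Second, there is $\delta>0$ such that, with $G=\lfloor\delta K\rfloor$ and $K$ large,

$$Q(K+G+u)\ge(1-\varepsilon)\,Q(K+u+1)\qquad\text{for all }u\ge0. \tag{21}$$

Since $\Sigma(k)=O(k^{-1}\log k)$ and $\gamma'=0$, inequality (12) and monotonicity give $m'_h\le Ch^C$ for $h\ge1$. For large $K$ define

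$$U(K)=\sup\{U\ge1:\ m'_{K^2U}\le b^{G/4}\}.$$

The polynomial bound implies $U(K)\ge e^{cK}$. In what follows $K$ is always large.

**Step 1: the first $U(K)$ terms of $\varphi$.** We claim that

$$\theta'\sum_{u<U(K)}Q(K+u+1)\,m_u'^{(K)}\le\frac{1+\varepsilon}{1-\varepsilon}. \tag{22}$$

Suppose not. By (21), there is a finite $U\le U(K)$ for which Lemma A2 applies with weights $c_u$, $u<U$, of sum $1+\varepsilon$. For $U\le h\le K^2U$ it gives

$$m'_h\ge(1+\varepsilon)m'_{h-U}-8(1+\theta')b^{-G/4}\ge(1+\varepsilon/2)\,m'_{h-U}.$$

Iterating yields $(1+\varepsilon/2)^{K^2}\le b^{G/4}$, which is false for large $K$. This proves (22).

If $m'_h$ is bounded, then $U(K)=\infty$ for large $K$. In that case (22) gives $ER<\infty$, and the other assertions are immediate. We may therefore assume that $m'_h$ is unbounded, so that every $U(K)$ is finite.

**Step 2: the bound at $\theta'$.** Put $a=m_K'^{(K)}$. By (20) and (22),

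$$a\sum_{K\le u<U(K)}Q(u)\le C .$$

As $U(K)\ge2K$, this implies $aKQ(K)\le C$. For $h\le K$, (15) gives $m'_h\le a+\theta'aQ(K)\sum_{i<h}m'_i$. By induction,

$$m'_K\le a\,(1+\theta'aQ(K))^K\le Ca .$$

Consequently

$$\sum_{K\le u<U(K)}Q(u)\le\frac C{m'_K}. \tag{23}$$

Let $k_0=K$ and $k_{j+1}=U(k_j)$. The exponential growth of $U$ gives $k_{j+2}\ge k_j^2(U(k_j)+1)$. By the definition of $U$, it follows that $m'_{k_{j+2}}\ge e^{ck_j}$. Summing (23) over the intervals $[k_j,k_{j+1})$, and using the polynomial bound on $m'_K$, we obtain

$$\bar Q(K)\le C\Big(\frac2{m'_K}+\sum_je^{-ck_j}\Big)\le\frac C{m'_K}.$$

This proves $ER<\infty$ and the stated bound on $m'_h$.

Apply that bound at $h=K^2(U(K)+1)$, where $m'_h\ge e^{cK}$. The inequality $\bar Q(4k)\ge c\bar Q(k)$ is inherited from $Q$, so $\bar Q(U(K))\le CK^C\bar Q(h)$. Hence, for some $c_1>0$,

$$\bar Q(U(K))\le Ce^{-c_1K}. \tag{24}$$

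**Step 3: removing the restriction to short paths.** At the smaller density $\theta$, (22) and monotonicity give

$$\theta\sum_{u<U(K)}Q(K+u+1)\,m_u^{(K)}\le\rho. \tag{25}$$

By (15), $m_h\le m_h^{(K)}/(1-\rho)$ for $h\le U(K)$. Substituting this into (25),

$$\theta\sum_{u<U(K)}Q(K+u+1)\,m_u\le\frac\rho{1-\rho}. \tag{26}$$

**Step 4: finding a scale with $\varphi<1$.** Fix an integer $q\ge2$ with $c_1q>\log b$, and an integer $N$ to be chosen. Put $K_i=q^iK$ for $0\le i\le N$, and $U^*=\max_iU(K_i)$. For $i<N$ define

$$\Delta_i=\theta\sum_{u<U^*}\big[Q(K_i+u+1)-Q(K_{i+1}+u+1)\big]\,m_u\ \ge0 .$$

Split the series $\varphi_\theta(K_i)$ at $U(K_{i+1})$. For the first part use $m_u^{(K_i)}\le m_u^{(K_{i+1})}\le m_u$ and (25) at $K_{i+1}$. For the second use $m_u^{(K_i)}\le b^{K_i}$ and (24). This gives

$$\varphi_\theta(K_i)\le\rho+\Delta_i+Cb^{K_i}e^{-c_1qK_i}=\rho+\Delta_i+o(1)\qquad\text{as }K\to\infty. \tag{27}$$

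The differences telescope:

$$\sum_{i<N}\Delta_i\le\theta\sum_{u<U^*}Q(K+u+1)\,m_u .$$

The terms with $u<U(K)$ are bounded by (26). For the others, take $K$ so large that $U(K)\ge K_N$, and write $U^*=U(K_j)$. Then $u\ge K_j$, and (20) gives

$$Q(K+u+1)\le Q(u)\le C\,Q(K_j+u+1).$$

These terms are therefore bounded by (26) at $K_j$.

Thus $\sum_{i<N}\Delta_i\le C_2$, with $C_2$ independent of $N$. Choose $N>2C_2/(1-\rho)$ and then $K$ large. Some $i$ has $\Delta_i<(1-\rho)/2$, so $\varphi_\theta(K_i)<1$ by (27). By (16), $m_h(\theta)$ is bounded. ∎

## References

[1] D. C. Hoyle and A. Brass, Statistical mechanics of ontology based annotations, *Physica A* (2016), doi:10.1016/j.physa.2015.09.020; arXiv:1605.05402.

[2] L. R. Kalankesh, R. Stevens and A. Brass, The language of gene ontology: a Zipf's law analysis, *BMC Bioinformatics* 13 (2012) 127.

[3] P. De Los Rios, Power law size distribution of supercritical random trees, *Europhys. Lett.* 56 (2001) 898.

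[4] T. Y. Pang and S. Maslov, Universal distribution of component frequencies in biological and technological systems, *Proc. Natl. Acad. Sci. USA* 110 (2013) 6235.

[5] A. Mazzolini, J. Grilli, E. De Lazzari, M. Osella, M. Cosentino Lagomarsino and M. Gherardi, Zipf and Heaps laws from dependency structures in component systems, *Phys. Rev. E* 98 (2018) 012315.

[6] S. Janson, The number of descendants in a random directed acyclic graph, arXiv:2302.12467.

[7] P. S. Dodds, D. J. Watts and C. F. Sabel, Information exchange and the robustness of organizational networks, *Proc. Natl. Acad. Sci. USA* 100 (2003) 12516.

[8] V. Koval, R. Meester and P. Trapman, Long-range percolation on the hierarchical lattice, arXiv:1004.1251; D. Dawson and L. Gorostiza, Percolation in an ultrametric space, arXiv:1006.4400.

[9] S. R. Athreya and J. M. Swart, Survival of contact processes on the hierarchical group, arXiv:0808.3732.

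[10] N. G. de Bruijn and P. Erdős, Some linear and some quadratic recursion formulas II, *Indag. Math.* 14 (1952) 152.

[11] Z. Füredi and I. Z. Ruzsa, Nearly subadditive sequences, arXiv:1810.11723.

[12] M. Aizenman and C. M. Newman, Tree graph inequalities and critical behavior in percolation models, *J. Stat. Phys.* 36 (1984) 107; J. van den Berg and H. Kesten, Inequalities with applications to percolation and reliability, *J. Appl. Probab.* 22 (1985) 556.

[13] I. Benjamini and O. Schramm, Percolation beyond $\mathbb Z^d$, many questions and a few answers, *Electron. Commun. Probab.* 1 (1996) 71.

[14] H. Duminil-Copin and V. Tassion, A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model, *Commun. Math. Phys.* 343 (2016) 725.

[15] J. M. Steele, An Efron–Stein inequality for nonsymmetric statistics, *Ann. Statist.* 14 (1986) 753.
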